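# Simultaneous inference of high-dimensional vector autoregressive time series without a minimum signal condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang (2023) gave a simultaneous confidence band for a sparse vector autoregression with white noise innovations. The band is centred at a post-selection estimator and needs every non-zero coefficient to be large. This paper finds the cost of dropping that condition. We keep Zhang's moment, dependence and sparsity assumptions and let the dimension $d$ diverge at an admissible polynomial rate in the sample size $T$. Half-widths are measured in units of $\sigma\sqrt{\log d/T}$, where $\sigma$ bounds the scaled standard errors. Over processes with $O(d^\gamma)$ non-zero coefficients, all large, the minimax half-width is $\sqrt{2\gamma}$. If the band must also cover when some coefficients are small, this becomes $\max(1,\sqrt{2\gamma})$. The condition can therefore be dropped for free exactly when $\gamma\ge1/2$. However, a band centred at a selection consistent estimator needs the half-width $2$ of the debiased Lasso. Over all sparse processes the minimax half-width is $1+1/\sqrt2$. One bootstrap band attains both $\max(1,\sqrt{2\gamma})$ and $1+1/\sqrt2$.

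We also treat individual processes. At a contractive, well-conditioned Gaussian autoregression whose precision matrix has bounded row sums, no uniformly valid band is narrower than half the debiased Lasso band. If the non-zero coefficients are large and the debiasing correction is no more variable than least squares, this is the only obstacle to matching Zhang's width. All constants are first order.

**Key words:** Vector autoregressive time series, White noise innovations, Honest confidence band, Post-selection estimation, Minimax lower bound.

## 1 Introduction

Consider the vector autoregressive (VAR) time series of order $p$,
$$x^{(t)}=\sum_{k=1}^pA^{(k)}x^{(t-k)}+\epsilon^{(t)},\qquad x^{(t)}\in\mathbf R^d. \tag{1}$$
The innovations are centred and serially uncorrelated, with a constant covariance matrix $\Sigma_\epsilon$. They may be dependent, and their law may change with $t$. A *band* is a collection of intervals, one for each of the $pd^2$ coefficients. Its *half-width* $w$ is half the length of the longest interval. A band is *honest* if it covers uniformly over sparse processes, whatever the size of their non-zero coefficients.

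Zhang (2023) selects a model by a thresholded Lasso, refits by least squares, and calibrates a common width by a second-order wild bootstrap. That band is narrow because it pays only for the multiplicity of the non-zero coefficients. Its validity is proved under a minimum signal condition. Remark 1 of that paper argues that the band is also robust to selection errors, because the discarded coefficients receive intervals of positive width. The usual honest alternative, the debiased Lasso band, pays for all $pd^2$ coefficients.

We ask whether any band can be honest and still have the post-selection width. No tuning of a selection consistent estimator achieves this in the worst case. Nevertheless, the width itself is often attainable once the centre is moved.

The reason is a reflection. Let $X=\theta+\Gamma$, where $\Gamma$ is centred Gaussian with arbitrary covariance and variances at most one. Then $2\theta-X=\theta-\Gamma$ has the same law as $X$. The maximum norms of the two vectors concentrate around the same number, so
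$$|\theta-X/2|_\infty\le\tfrac12|X|_\infty+O_p(1)\quad\text{uniformly in }\theta. \tag{2}$$
At $\theta=0$ this band is, to first order, half as wide as the usual one. It needs no assumption on the correlations, which white noise innovations leave largely unrestricted.

**Example 1.** Let $p=1$ and $\epsilon^{(t)}\sim N(0,I_d)$ be i.i.d. Put $A_{ij}=0.3$ if $i-j=\pm1$ modulo $d$, and $A_{ij}=0$ otherwise. The precision matrix is $I-A^2$. The asymptotic variances are $0.82$ for the debiased Lasso and $0.81$ for least squares on the true support. In units of $\sqrt{\log d/T}$, the debiased band has half-width $2\sqrt{0.82}\approx1.81$, and Zhang's band has half-width $\sqrt{1.62}\approx1.27$. By Theorem 4, Algorithm 2 is honest and has half-width at most $\sqrt{1.62}+o_p(1)$ here.

**Related literature:** Leeb and Pötscher (2005) showed that post-selection inference is not uniformly valid. Pötscher (2009) proved that honest sets based on sparse estimators must be large. Debiasing was developed by Zhang and Zhang (2014) and Javanmard and Montanari (2014); see Lim et al. (2026) for recent work on honest inference in regression. Time series versions appear in Krampe et al. (2021), Liu and Zhang (2021) and Adamek et al. (2023). The preprint arXiv:2612.47154 studies optimal widths for a high-dimensional mean vector.

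Limits on adaptation were established by Genovese and Wasserman (2008), Nickl and van de Geer (2013) and Cai and Guo (2017). Those results concern rates. In our problem all honest bands under discussion have the same rate, and the question lies in the constant.

Several ingredients are borrowed. Testing for a gap before choosing a band follows Hoffmann and Nickl (2011). Calibration by a resampled expected maximum follows Arlot et al. (2010). Our instruments modify those of Javanmard and Montanari; see van de Geer (2019) for non-sparse precision matrices. The lower bounds use Ingster's (1997) detection argument, and $1+1/\sqrt2$ is half the exact recovery threshold known for Gaussian sequences (Butucea et al., 2018). Recentred confidence balls (Casella and Hwang, 1983) and locally simultaneous inference (Zrnic and Fithian, 2024) are related in spirit. We have not seen (2) used to build a band.

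**Our contribution:** Under Assumptions 1–3 of Section 4, we obtain the constants in Table 1. Honesty of our bands needs only Assumptions 1–2. In particular, it needs neither a minimum signal nor a sparse precision matrix. Under further conditions, Theorems 4 and 5 give upper and lower bounds at individual processes.

*Table 1. Minimax half-widths in units of $\sigma\sqrt{\log d/T}$. "Strong" processes have $O(d^\gamma)$ non-zero coefficients, all large. The debiased Lasso band has constant 2.*

| Coverage required on | Width measured on | Centre | Constant |
|---|---|---|---|
| strong processes | strong processes | any | $\sqrt{2\gamma}$ |
| all sparse processes | strong processes | any | $\max(1,\sqrt{2\gamma})$ |
| all sparse processes | all sparse processes | any | $1+1/\sqrt2$ |
| all sparse processes | strong processes | selection consistent | $2$ |

**The structure of the remaining parts:** Section 2 presents the bands. Section 3 extends the reflection to dependent data. Section 4 states the main results, and Section 5 concludes. Proofs are in the appendices.

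**Notation:** We write $\|\cdot\|_m$ for the $L^m$ norm of a random variable. For a matrix, $|\cdot|_\infty$, $|\cdot|_2$, $|\cdot|_F$ and $|\cdot|_{L_1}$ are the entrywise maximum, spectral, Frobenius and maximum row sum norms. Matrices of size $pd\times d$ are also treated as vectors indexed by $i=(j,l)$. For an index set $J$, put $|Y|_J=\max_{i\in J}|Y_i|$, with $|Y|_\emptyset=0$. The $j$th unit vector is $\iota_j$. The partial inverse $\mathcal F_J(\Sigma)$ is the pseudo-inverse of the principal submatrix $\Sigma_J$, padded with zeros. Positive constants $c,C$ may change from line to line.

## 2 Setting and methodology

We observe $x^{(t)}$ for $1-p\le t\le T$. Define
$$z^{(t)}=(x^{(t)\top},\dots,x^{(t-p+1)\top})^\top,\qquad S=[A^{(1)},\dots,A^{(p)}]^\top,$$
so that $x^{(t)}=S^\top z^{(t-1)}+\epsilon^{(t)}$. Put $\Sigma=\mathbf Ez^{(t)}z^{(t)\top}$, $\Omega=\Sigma^{-1}$ and $\psi^{(t)}=z^{(t-1)}\epsilon^{(t)\top}$. Let $\mathcal B$ be the support of $S$, and $\mathcal B_l$ that of its $l$th column.

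Split $\{1,\dots,T\}$ into $K=\lfloor T^{2/3}\rfloor$ consecutive blocks $I_b$ whose lengths differ by at most one. The first $K_0=\lceil K/\log T\rceil$ blocks contain $T_0$ time points. Put $T_1=T-T_0$, so $T_1/T\to1$. Let $\hat\Sigma$, $\hat\Sigma_0$ and $\hat\Sigma_1$ be the averages of $z^{(t-1)}z^{(t-1)\top}$ over all $t$, over $t\le T_0$ and over $t>T_0$. Ties in the minimizations below are broken by any measurable rule.

**Algorithm 1 (Reflected band).**

1. Let $\tilde S_{\cdot l}$ minimize $(2T)^{-1}\sum_{t=1}^T(x_l^{(t)}-v^\top z^{(t-1)})^2+\lambda|v|_1$, with $\lambda=T^{-1/2}\log T$. Denote the residuals by $\hat\epsilon^{(t)}$.

2. Let $\hat v_j$ minimize $v^\top\hat\Sigma_0v$ subject to $|\hat\Sigma_0v-\iota_j|_\infty\le\log^{-2}T$ and $|v|_1\le\log^3T$. Put $\hat v_j=0$ if this is infeasible.

3. For $b>K_0$, compute
$$\hat U^{(b)}_{jl}=T_1^{-1/2}\sum_{t\in I_b}\hat v_j^\top z^{(t-1)}\hat\epsilon_l^{(t)},\qquad X=\sqrt{T_1}\,\tilde S+\sum_{b>K_0}\hat U^{(b)}.$$
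Thus $X/\sqrt{T_1}$ is a debiased Lasso estimator.

4. With independent standard normal multipliers $g_b$, put $Q^*(J)=\mathbf E^*|\sum_{b>K_0}g_b\hat U^{(b)}|_J$. Here $\mathbf E^*$ conditions on the data. Write $Q^*$ when $J$ contains all entries. Define
$$\hat\sigma^2=\max_i\sum_{b>K_0}(\hat U_i^{(b)})^2,\qquad \hat u=(1+\hat\sigma)(\log d)^{1/4},\qquad \hat c=Q^*+2\hat u,$$
and $\hat{\mathcal B}=\{i:|X_i|>3\hat c\}$.

5. If no $|X_i|$ lies in $(\hat c,3\hat c]$, put $Y_i=X_i$ on $\hat{\mathcal B}$, $Y_i=X_i/2$ elsewhere, and
$$r=\max\{Q^*(\hat{\mathcal B}),\ \tfrac12|X|_{\hat{\mathcal B}^c}\}+2\hat u.$$

6. Otherwise put $\hat c'=\min\{\hat c,\ \hat\sigma\sqrt{2\log d}+2\hat u\}$ and
$$Y_i=\operatorname{sign}(X_i)\big(|X_i|-(\hat c-\hat c')/2\big)_+,\qquad r=(\hat c+\hat c')/2.$$

7. Report the intervals $(Y_i\pm r)/\sqrt{T_1}$.

**Remark 1.** Step 4 is a second-order wild bootstrap whose multipliers are constant on blocks. In step 5 the discarded coefficients are halved instead of being set to zero. By Theorem 3, this difference cannot be avoided.

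With correlated regressors, least squares may be less variable than $X$ on the selected set. The next algorithm exploits this and stays honest. It adds Gaussian noise to the difference of the two estimators, so that the result mimics the least squares error, including its unknown bias.

**Algorithm 2 (Least squares refinement).** Run Algorithm 1. If step 5 applies and $\hat{\mathcal B}\neq\emptyset$, continue as follows.

1. For $(j,l)\in\hat{\mathcal B}$, put $\hat v'_{jl}=\mathcal F_{\hat{\mathcal B}_l}(\hat\Sigma_1)\iota_j$ and $X'_{jl}=T_1^{-1/2}\sum_{t>T_0}\hat v_{jl}'^{\top}z^{(t-1)}x_l^{(t)}$. Define $\hat U'^{(b)}$ like $\hat U^{(b)}$, with $\hat v'_{jl}$ in place of $\hat v_j$.

2. With all vectors restricted to $\hat{\mathcal B}$, compute
$$\hat H=\sum_{b>K_0}\Big\{\hat U'^{(b)}\hat U'^{(b)\top}-(\hat U'^{(b)}-\hat U^{(b)})(\hat U'^{(b)}-\hat U^{(b)})^\top\Big\}.$$
Let the positive semidefinite matrix $H^*$ minimize $\hat\Delta=|H^*-\hat H|_\infty$. With $\zeta^*\sim N(0,H^*)$, put
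$$r'=\mathbf E^*|X'-X+\zeta^*|_{\hat{\mathcal B}}+5\big(\hat\Delta\log(2|\hat{\mathcal B}|)\big)^{1/2}.$$

3. If $r'<Q^*(\hat{\mathcal B})$, use $Y_i=X'_i$ on $\hat{\mathcal B}$ and replace $Q^*(\hat{\mathcal B})$ by $r'$ in the formula for $r$.

## 3 Reflection of $(m,\alpha)$-short range dependent random variables

Let $e_t$, $t\in\mathbf Z$, be independent random elements, and let $\eta_i^{(t)}=g_i^{(t,T)}(\dots,e_{t-1},e_t)$. Let $\eta_i^{(t,j)}$ be the same variable with $e_{t-j}$ replaced by an independent copy. Put $\delta^{(j)}=\sup_{t,i}\|\eta_i^{(t)}-\eta_i^{(t,j)}\|_m$.

**Definition 1** (Wu, 2005; Zhang and Politis, 2023). The vectors $\eta^{(t)}$ are $(m,\alpha)$-short range dependent with constant $M$ if they are centred, $\sup_{t,i}\|\eta_i^{(t)}\|_m\le M$, and $\sum_{j\ge k}\delta^{(j)}\le M(1+k)^{-\alpha}$ for all $k\ge0$.

**Theorem 1.** *Let $\eta^{(t)}\in\mathbf R^N$ be $(q,\alpha)$-short range dependent, with $q\ge4$, $\alpha>1$ and $N=O(T^{aq})$ for some $a<1/6$. Define*
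$$W^{(b)}=T^{-1/2}\sum_{t\in I_b}\mathbf E(\eta^{(t)}\mid e_{t'},\,t'\in I_b),\qquad R^{(b)}=T^{-1/2}\sum_{t\in I_b}\eta^{(t)}-W^{(b)}.$$
*The $W^{(b)}$ are independent. Let $\mathcal I$ be a set of blocks, and let $L$ be a non-random matrix with at most $N$ rows and $|L|_{L_1}\le\log^4T$. Put $\xi=\sum_{b\in\mathcal I}LW^{(b)}$, $\bar\sigma^2=\max_i\operatorname{Var}\xi_i$ and $\Gamma\sim N(0,\operatorname{Cov}\xi)$. The following hold with constants independent of $\mathcal I$ and $L$.*

1. *Both $\|\,|\sum_{b\in\mathcal I}R^{(b)}|_\infty\|_2$ and $\mathbf E\max_i\sum_b(R_i^{(b)})^2$ are at most $CT^{-c}$.*

2. *For every non-random $\theta$, index set $J$, number $x>0$ and choice of sign,*
$$\operatorname{Prob}\Big(\big|\,|\theta\pm\xi|_J-\mathbf E|\theta+\Gamma|_J\big|>x\bar\sigma+CT^{-c}\Big)\le2e^{-x^2/2}+CT^{-c}.$$

3. *$\mathbf E|\sum_{b\in\mathcal I}LW^{(b)}(LW^{(b)})^\top-\operatorname{Cov}\xi|_\infty\le CT^{-c}$.*

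The centring in part 2 is the same for both signs. This gives (2) for dependent, non-stationary data.

## 4 Asymptotic results

**Assumptions:**

1. The observations are $(m,\alpha)$-short range dependent with constant $M$, where $m>8$ and $\alpha>1$. The order $p$ is fixed, $d\to\infty$, and $d=O(T^{\alpha_d})$ with $\alpha_d<m/24$.

2. Equation (1) is stable and has white noise innovations. Each column of $S$ has at most $s$ non-zero entries, and the smallest eigenvalue of $\Sigma$ is at least $\kappa$. Here $s\ge1$ and $\kappa>0$ are fixed.

3. For a fixed $\omega\ge\kappa$, all $l$ and all $v$,
$$\operatorname{Var}\Big(T^{-1/2}\sum_{t=1}^Tv^\top\psi^{(t)}_{\cdot l}\Big)\le\omega\,v^\top\Sigma v.$$

Let $\mathcal P$ be the class defined by Assumptions 1–2, and $\mathcal P_\omega$ the subclass satisfying Assumption 3. Put
$$\sigma^2=\omega/\kappa,\qquad w_T=\sigma\sqrt{\log d/T}.$$
For $0\le\gamma\le1$, let $\mathcal P_{\omega,\gamma}\subset\mathcal P_\omega$ contain the processes with $|\mathcal B|\le sd^\gamma$ and $\min_{i\in\mathcal B}|S_i|\ge9w_T$.

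**Remark 2.** Assumption 1 contains Zhang's range $\alpha_d<m\alpha/(2+24\alpha)$, apart from bounded $d$. Zhang's minimum signal condition is stronger than ours. Assumption 3 fixes the unit of width: it bounds the asymptotic variance of least squares by $\sigma^2$. For i.i.d. innovations it holds whenever $\omega$ bounds their variances. The algorithms use none of $m,\alpha,M,s,\kappa,\omega$.

**Theorem 2.** *With probability tending to one uniformly over $\mathcal P$, Algorithm 1 has the following properties.*

1. *The band contains $S$.*

2. *$\big|\,|X-\sqrt{T_1}S|_\infty-Q^*\big|\le\hat u$.*

3. *$r\le\frac12\{Q^*+\min(Q^*,\hat\sigma\sqrt{2\log d})\}+3\hat u$.*

4. *If $\min_{i\in\mathcal B}\sqrt{T_1}|S_i|>4\hat c$, then step 5 applies, $\hat{\mathcal B}=\mathcal B$, and $r\le\max\{Q^*(\mathcal B),\frac12Q^*\}+3\hat u$.*

Part 2 identifies $Q^*/\sqrt{T_1}$ as the half-width of the debiased Lasso band, up to the lower order term $\hat u/\sqrt{T_1}$.

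Fix $0<\beta<1/2$. A band $\mathcal C$ is *valid* on a class $\mathcal Q$ if $\liminf_T\inf_{P\in\mathcal Q}P(S\in\mathcal C)\ge1-\beta$. Let $\mathcal W(\mathcal Q,\mathcal Q')$ be the infimum of the constants $w_0>0$ for which some band is valid on $\mathcal Q$ and satisfies $\inf_{P\in\mathcal Q'}P(w\le w_0w_T)\to1$. Call a band *sparsely centred* if its intervals for the zero coefficients all have midpoint $0$, with probability tending to one uniformly on $\mathcal P_{\omega,\gamma}$.

**Theorem 3.** *Suppose $M$ exceeds a constant depending only on $m,\alpha,p,\omega$. Then:*

1. *$\mathcal W(\mathcal P_{\omega,\gamma},\mathcal P_{\omega,\gamma})=\sqrt{2\gamma}$.*

2. *$\mathcal W(\mathcal P_\omega,\mathcal P_{\omega,\gamma})=\max(1,\sqrt{2\gamma})$.*

3. *$\mathcal W(\mathcal P_\omega,\mathcal P_\omega)=1+1/\sqrt2$.*

4. *Among sparsely centred bands, the constant in part 2 is $2$. If such a band has $w\le w_0w_T$ with probability tending to one on $\mathcal P_{\omega,\gamma}$, and $w_0<2$, then its smallest coverage probability on $\mathcal P_\omega$ tends to zero.*

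*Algorithm 1 attains part 3, and part 2 for every $\gamma$. All lower bounds already hold for i.i.d. Gaussian innovations.*

**Remark 3.** The lower bound in part 4 uses the behaviour of the band at a single Gaussian process, whose non-zero coefficients equal $1/4$. Under Zhang's dimension and tuning conditions, Theorems 2–4 of Zhang (2023) apply at that process. They show that the band there is centred at zero off the support and has half-width $(\sqrt{2\gamma}+o_p(1))w_T$. Its worst-case coverage therefore tends to zero, even after the width is multiplied by any constant below $\sqrt2$. This rules out a uniform version of Zhang's Remark 1. It does not contradict Zhang's theorems.

We turn to individual processes. Let $\Gamma^0$ be centred Gaussian with the covariance of $T^{-1/2}\sum_t\psi^{(t)}$. The Gaussian errors of the debiased and the oracle least squares estimators are
$$\Gamma^{db}=\Omega\Gamma^0,\qquad \Gamma^{ls}_{\cdot l}=\mathcal F_{\mathcal B_l}(\Sigma)\Gamma^0_{\cdot l}.$$
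Put $Q^{db}=\mathbf E|\Gamma^{db}|_\infty$ and $Q^{ls}=\mathbf E|\Gamma^{ls}|_\infty$. Zhang's bootstrap estimates a quantile of $|\Gamma^{ls}|_\infty$, which is $Q^{ls}+O(1)$. We use the condition
$$\operatorname{Cov}\big((\Gamma^{ls}-\Gamma^{db})_{\mathcal B}\big)\preceq\operatorname{Cov}\big(\Gamma^{ls}_{\mathcal B}\big). \tag{3}$$
For i.i.d. innovations with diagonal $\Sigma_\epsilon$, it reads $\Omega_{\mathcal B_l}\preceq2(\Sigma_{\mathcal B_l})^{-1}$ for all $l$. By the matrix Kantorovich inequality (Marshall and Olkin, 1990), it then holds whenever the condition number of $\Sigma$ is at most $3+2\sqrt2$. This covers Example 1.

**Theorem 4.** *The band of Algorithm 2 covers with probability tending to one uniformly over $\mathcal P$, and is never wider than that of Algorithm 1. Along any sequence in $\mathcal P_{\omega,1}$ with $|\Omega|_{L_1}=O(1)$, it satisfies*
$$\sqrt T\,w\le\max\{\mathbf E|\Gamma^{db}|_{\mathcal B},\ \tfrac12Q^{db}\}+o_p(\sqrt{\log d}).$$
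*If (3) also holds, then*
$$\sqrt T\,w\le\max\{Q^{ls},\ \tfrac12Q^{db}\}+o_p(\sqrt{\log d}).$$

Call a sequence of processes *regular Gaussian* if the innovations are i.i.d. $N(0,\Sigma_\epsilon)$, the eigenvalues of $\Sigma_\epsilon$ stay in a compact subset of $(0,\infty)$, and $\limsup\sum_k|A^{(k)}|_2<1$.

**Theorem 5.** *Let $P$ be a regular Gaussian sequence in $\mathcal P$ with $|\Omega|_{L_1}=O(1)$. Suppose a band is valid on $\mathcal P$ for every choice of $s,\kappa,M$. Then, for every $\varepsilon>0$,*
$$\liminf_TP\big(\sqrt T\,w\ge(1-\varepsilon)Q^{db}/2\big)\ge1-2\beta.$$

For these processes $Q^{db}$ has exact order $\sqrt{\log d}$, so Theorems 4 and 5 give the following.

**Corollary 1.** *Let $P$ be as in Theorem 5, belong to $\mathcal P_{\omega,1}$ and satisfy (3). A band that is valid for every $s,\kappa,M$ and has $\sqrt T\,w\le(1+o_p(1))Q^{ls}$ under $P$ exists if and only if $\liminf Q^{ls}/Q^{db}\ge1/2$.*

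## 5 Conclusion

In the minimax sense, Zhang's width can be kept without a minimum signal condition exactly when the number of non-zero coefficients is at least $d^{1/2-o(1)}$. The post-selection centre cannot be kept. Dependence and non-stationarity of the innovations change none of the constants in Table 1.

The results have limits. They are first order, and the margin $\hat u$ is negligible only at a logarithmic rate, so we make no claim about gains at moderate $d$. The sparsity per equation is bounded. We have not determined the optimal width at every individual process, in particular when (3) fails.

## Appendix A: Proof of the theorem in Section 3

We use three known facts.

**(G1)** (Boucheron et al., 2013, Theorem 5.6 and Section 2.5.) Let $\Gamma$ be Gaussian with variances at most $\bar\sigma^2$. If $F$ is 1-Lipschitz for $|\cdot|_\infty$, then $\operatorname{Prob}(|F(\Gamma)-\mathbf EF(\Gamma)|>x\bar\sigma)\le2e^{-x^2/2}$. If $\Gamma$ is centred, then $\mathbf E|\Gamma|_J\le\bar\sigma\sqrt{2\log(2|J|)}$.

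**(G2)** (Chatterjee, 2005.) If Gaussian vectors $\Gamma,\Gamma'$ have the same mean and their covariances differ entrywise by at most $\Delta$, then $\big|\mathbf E|\Gamma|_J-\mathbf E|\Gamma'|_J\big|\le2\sqrt{\Delta\log(2|J|)}$.

**(G3)** (Chernozhukov et al., 2016, Theorem 3.1.) Let $V^{(b)}\in\mathbf R^n$, $n\ge2$, be independent and centred with finite third moments. Let $G^{(b)}$ be independent centred Gaussian vectors with the same covariances. Put $Z=\max_i(\theta_i+\sum_bV_i^{(b)})$, and define $\tilde Z$ likewise from the $G^{(b)}$. For every Borel set $A$ and $\delta>0$,
$$\operatorname{Prob}(Z\in A)\le\operatorname{Prob}(\tilde Z\in A^{C\delta})+\frac{C\log^2n}{\delta^3}\Big\{\max_i\sum_b\mathbf E|V_i^{(b)}|^3+\mathcal M(V)+\mathcal M(G)\Big\}.$$
Here $A^{C\delta}$ is the $C\delta$-enlargement of $A$, and $\mathcal M(V)=\sum_b\mathbf E\big[|V^{(b)}|_\infty^3\mathbf 1\{|V^{(b)}|_\infty>\delta/\log n\}\big]$.

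**Proof of Theorem 1.**

*Part 1.* Let
$$D^{(t,j)}=\mathbf E(\eta^{(t)}\mid e_{t-j},\dots,e_t)-\mathbf E(\eta^{(t)}\mid e_{t-j+1},\dots,e_t).$$
Then $\eta^{(t)}=\sum_{j\ge0}D^{(t,j)}$ and $\|D_i^{(t,j)}\|_q\le\delta^{(j)}$. For fixed $j$, these are reverse martingale differences in $t$. For any finite set $A$ of times, Burkholder's inequality gives
$$\Big\|\sum_{t\in A}D_i^{(t,j)}\Big\|_q\le C\sqrt{|A|}\,\delta^{(j)},\qquad \Big\|\sum_{t\in A}\eta_i^{(t)}\Big\|_q\le C\sqrt{|A|}. \tag{A.1}$$
The vector $\sqrt TR^{(b)}$ is the sum of the $D^{(t,j)}$ with $t\in I_b$ and $j>t-\min I_b$. For each $j$, at most $j$ times per block occur. Since $\sum_j\sqrt j\,\delta^{(j)}\le C$,
$$\Big\|\sum_{b\in\mathcal I}R_i^{(b)}\Big\|_q\le C\sqrt{|\mathcal I|/T}.$$
Taking maxima over $i$, the two quantities in part 1 are at most $CN^{1/q}T^{-1/6}$ and $CN^{2/q}T^{-1/3}$. This proves part 1.

*Part 2.* By (A.1) and Jensen's inequality, $\|W_i^{(b)}\|_q\le CK^{-1/2}$. Put $V^{(b)}=LW^{(b)}$. Then $\|V_i^{(b)}\|_q\le CK^{-1/2}\log^4T$, and
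$$\sum_b\mathbf E|V^{(b)}|_\infty^q\le CNK^{1-q/2}\log^{4q}T\le CT^{-c}, \tag{A.2}$$
because $aq+\frac23-\frac q3=q(a-\frac16)+\frac{4-q}6<0$. The same bound holds for the Gaussian analogues.

Apply (G3) to the vector $(\theta_J+\xi_J,-\theta_J-\xi_J)$. We have $\mathcal M(V)\le(\log n/\delta)^{q-3}\sum_b\mathbf E|V^{(b)}|_\infty^q$, and the third moment term is $O(K^{-1/2}\log^{12}T)$. For $\delta=T^{-c'}$ with $c'$ small, the error in (G3) is therefore $O(T^{-c})$. Now (G1) gives the claim for $\theta+\xi$. The same argument applies to $\theta-\xi$, and $\mathbf E|\theta-\Gamma|_J=\mathbf E|\theta+\Gamma|_J$.

*Part 3.* Let $\Delta$ be the maximum in question. Symmetrization and the maximal inequality for Rademacher sums give
$$\mathbf E\Delta\le C\sqrt{\log(2N)}\ \mathbf E\max_{i,i'}\Big(\sum_{b\in\mathcal I}(V_i^{(b)}V_{i'}^{(b)})^2\Big)^{1/2}\le C\sqrt{\log(2N)}\ \big\|\max_b|V^{(b)}|_\infty\big\|_2\,(\bar\sigma^2+\mathbf E\Delta)^{1/2}.$$
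Use (A.2) and $\bar\sigma\le C\log^4T$, and solve for $\mathbf E\Delta$. ∎

## Appendix B: Proofs of the theorems in Section 4

All stochastic bounds are uniform over the class under consideration.

**Proof of Theorem 2.**

*Step 1: the Lasso.* Stability gives $\mathbf E\psi^{(t)}=0$ and makes $\Sigma$ independent of $t$. Thus $\kappa|S_{\cdot l}|_2^2\le\mathbf E(x_l^{(t)})^2\le M^2$, so $|S_{\cdot l}|_1\le C$. It follows that the innovations are $(m,\alpha)$-short range dependent. By Hölder's inequality, $\psi^{(t)}$ and $z^{(t-1)}z^{(t-1)\top}-\Sigma$ are $(q,\alpha)$-short range dependent with $q=m/2$. Theorem 1 applies with $a=4\alpha_d/m<1/6$. From (A.1),
$$|\hat\Sigma-\Sigma|_\infty+|\hat\Sigma_0-\Sigma|_\infty+|\hat\Sigma_1-\Sigma|_\infty=O_p(T^{-1/3}). \tag{B.1}$$
Theorem 1 with $L=I$, together with (G1), gives $|T^{-1}\sum_t\psi^{(t)}|_\infty=O_p(\sqrt{\log T/T})=o_p(\lambda)$.

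Put $h=\tilde S_{\cdot l}-S_{\cdot l}$. With probability tending to one, for all $l$, the definition of the Lasso yields
$$h^\top\hat\Sigma h\le3\lambda|h_{\mathcal B_l}|_1-\lambda|h_{\mathcal B_l^c}|_1.$$
Hence $|h|_1\le4\sqrt s|h|_2$, and (B.1) gives $h^\top\hat\Sigma h\ge\kappa|h|_2^2/2$. Therefore
$$\max_l|\tilde S_{\cdot l}-S_{\cdot l}|_1=O_p(\lambda). \tag{B.2}$$

*Step 2: the instruments.* Put $\tau=\log^{-2}T$, and let $v$ minimize $\frac12v^\top\Sigma v-\iota_j^\top v+\frac\tau2|v|_1$. The optimality conditions give $|\Sigma v-\iota_j|_\infty\le\tau/2$ and
$$v^\top\Sigma v+\tfrac\tau2|v|_1=\iota_j^\top v\le(\Omega_{jj}\,v^\top\Sigma v)^{1/2}.$$
So $v^\top\Sigma v\le\Omega_{jj}\le1/\kappa$ and $|v|_1\le2/(\kappa\tau)$. By (B.1), these vectors are feasible in the algorithm with probability tending to one. Consequently, with probability tending to one and for all $j$,
$$\hat v_j^\top\Sigma\hat v_j\le\Omega_{jj}+o(1),\qquad |\Sigma\hat v_j-\iota_j|_\infty\le2\tau,\qquad |\hat\Sigma_1\hat v_j-\iota_j|_\infty\le2\tau. \tag{B.3}$$

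*Step 3: linearization.* Put $\theta=\sqrt{T_1}S$. Then
$$X_{jl}-\theta_{jl}=T_1^{-1/2}\sum_{t>T_0}\hat v_j^\top\psi^{(t)}_{\cdot l}+\sqrt{T_1}\,(\iota_j-\hat\Sigma_1\hat v_j)^\top(\tilde S-S)_{\cdot l}.$$
The last term is $O_p(1/\log T)$ uniformly, by (B.2) and (B.3).

Define $W^{(b)},R^{(b)}$ from $\psi^{(t)}$. Let $L$ map a matrix $Z$ to the matrix with entries $\sqrt{T/T_1}\,\hat v_j^\top Z_{\cdot l}$, and put $\xi=\sum_{b>K_0}LW^{(b)}$. Theorem 1(1) gives
$$|X-\theta-\xi|_\infty=o_p(1). \tag{B.4}$$
The map $L$ depends only on $e_t$ with $t\le T_0$. It is thus independent of the $W^{(b)}$ with $b>K_0$, and Theorem 1 applies conditionally on $L$. Define $\Gamma$ and $\bar\sigma$ accordingly. Put $Q(J)=\mathbf E(|\Gamma|_J\mid L)$, write $Q$ for the full index set, and let $u=(1+\bar\sigma)(\log d)^{1/4}$.

*Step 4: the bootstrap.* We have
$$\hat U^{(b)}-LW^{(b)}=LR^{(b)}-L\Big(T^{-1/2}\sum_{t\in I_b}z^{(t-1)}z^{(t-1)\top}(\tilde S-S)\Big).$$
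Let $F_b=\max_j\sum_{t\in I_b}(z_j^{(t-1)})^2$. Then $\|F_b\|_q\le Cd^{1/q}T^{1/3}\le CT^{5/12}$, so $T^{-1}\sum_b\mathbf EF_b^2\le CT^{1/2}$. Together with (B.2), Theorem 1(1) and Minkowski's inequality, this gives
$$\max_i\sum_{b>K_0}(\hat U^{(b)}-LW^{(b)})_i^2=O_p(T^{-c}).$$
By Theorem 1(3) and the Cauchy–Schwarz inequality, the bootstrap covariance matrix is entrywise within $O_p(T^{-c})$ of that of $\Gamma$. Hence (G2) gives
$$\sup_J|Q^*(J)-Q(J)|+|\hat\sigma-\bar\sigma|+|\hat u-u|=o_p(1). \tag{B.5}$$

*Step 5: coverage.* The set $\mathcal B'=\{i:|\theta_i|>2Q+4u\}\subset\mathcal B$ is a function of $L$. By Theorem 1(2) and (B.4), the quantities
$$|X-\theta|_J-Q(J)\quad(J=\text{all entries},\ \mathcal B,\ \mathcal B'),\qquad |2\theta-X|_{\mathcal B'^c}-|X|_{\mathcal B'^c}$$
are $O_p(1+\bar\sigma)=o_p(u)$. Work on the event where these and the left side of (B.5) are at most $u/10$ in absolute value. Part 2 follows at once. Also $Q+1.7u\le\hat c\le Q+2.3u$.

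Suppose step 5 of the algorithm applies. If $|X_i|>3\hat c$, then $|\theta_i|>2Q+5u$. If $|X_i|\le\hat c$, then $|\theta_i|\le2Q+2.4u$. Thus $\hat{\mathcal B}=\mathcal B'$. On this set, $|X_i-\theta_i|\le Q^*(\hat{\mathcal B})+\hat u\le r$. Off it, $|\theta_i-X_i/2|\le\frac12|X|_{\hat{\mathcal B}^c}+u/20\le r$.

Suppose step 6 applies. For large $d$, (G1) gives
$$Q^*(\mathcal B)\le\hat\sigma\sqrt{2\log(2sd)}\le\hat\sigma\sqrt{2\log d}+\hat u. \tag{B.6}$$
So $|X-\theta|_{\mathcal B}\le\hat c'$ and $|X|_{\mathcal B^c}\le\hat c$. On $\mathcal B$ the error of $Y$ is at most $\hat c'+(\hat c-\hat c')/2=r$. Off $\mathcal B$ it is at most $\hat c-(\hat c-\hat c')/2=r$. This proves part 1.

*Step 6: width.* If step 6 of the algorithm applies, part 3 is immediate. If step 5 applies, use $\hat{\mathcal B}\subset\mathcal B$, (B.6), and $\frac12|X|_{\hat{\mathcal B}^c}\le\frac12Q^*+\hat u$. Under the hypothesis of part 4, $|X_i|>3\hat c$ on $\mathcal B$ and $|X_i|\le\hat c$ elsewhere. The same bound then proves part 4. ∎

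The next lemma shows that one small perturbation at an unknown place cannot be detected.

**Lemma B.1.** *Let $P$ be regular Gaussian, with $d$ as in Assumption 1. For $i=1,\dots,n$, where $n\to\infty$ and $n\le pd^2$, let $l_i\le d$ and $h_i\in\mathbf R^{pd}$ with $|h_i|_1\le C$. Suppose*
$$\varrho_{ii'}=(\Sigma_\epsilon)_{l_il_{i'}}h_i^\top\Sigma h_{i'}$$
*satisfies $\varrho_{ii}=1$ and $|\varrho_{ii'}|\le\log^{-2}d$ for $i\ne i'$. Fix $0<\varepsilon<1$ and put $\mu=(1-\varepsilon)\sqrt{2\log n}$. Let $P_i$ be the stationary Gaussian VAR with innovation covariance $\Sigma_\epsilon$ and coefficients*
$$S^{[i]}=S+\mu T^{-1/2}h_i\iota_{l_i}^\top\Sigma_\epsilon.$$
*Then the total variation distance between $P$ and $n^{-1}\sum_iP_i$ tends to zero. Hence every band satisfies*
$$P(S^{[i]}\in\mathcal C\text{ for some }i)\ge n^{-1}\sum_iP_i(S^{[i]}\in\mathcal C)-o(1). \tag{B.7}$$

*Proof.* We have $|S^{[i]}-S|_F\le C\mu/\sqrt T$, so the $P_i$ are regular Gaussian uniformly in $i$. Their moving average coefficients decay geometrically in spectral norm. They therefore satisfy Assumption 1 with a common constant.

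On $|y|=1$, the matrices $I-\sum_kA^{(k)}y^k$ and their inverses are uniformly bounded. The blocks of $\Sigma$ are Fourier coefficients of the spectral density. Hence $\Sigma$ and its analogue $\Sigma^{[i]}$ are well conditioned, and $|\Sigma^{[i]}-\Sigma|_F\le C\mu/\sqrt T$. By Pinsker's inequality, replacing the law of $z^{(0)}$ under $P_i$ by its law under $P$ changes $P_i$ by $o(1)$ in total variation, uniformly in $i$.

After this replacement, the likelihood ratio is $\mathcal L_i=\exp(\mu Z_i-\mu^2V_{ii}/2)$, where
$$Z_i=T^{-1/2}\sum_th_i^\top z^{(t-1)}(x^{(t)}-S^\top z^{(t-1)})_{l_i},\qquad V_{ii'}=(\Sigma_\epsilon)_{l_il_{i'}}h_i^\top\hat\Sigma h_{i'}.$$
Let $E_i$ be the event that $|\hat\Sigma-\Sigma|_\infty\le\log^{-2}d$ and $\log\mathcal L_i\le\mu^2/2+\mu^{3/2}$. Under $P_i$, $\log\mathcal L_i=\mu Z_i'+\mu^2V_{ii}/2$, where $Z_i'$ is centred with bounded variance. By (B.1) and Chebyshev's inequality, $\min_iP_i(E_i)\to1$. Thus $\tilde{\mathcal L}=n^{-1}\sum_i\mathcal L_i\mathbf 1_{E_i}$ has mean tending to one under $P$.

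For $i\neq i'$, the variable $\mathcal L_i\mathcal L_{i'}e^{-\mu^2V_{ii'}}$ is the likelihood ratio for the sum of the two perturbations. It has mean one. On $E_i$ we have $|V_{ii'}|\le C\log^{-2}d$. Therefore
$$\mathbf E\tilde{\mathcal L}^2\le n^{-1}e^{\mu^2/2+\mu^{3/2}}+\exp(C\mu^2/\log^2d)\to1.$$
So $\tilde{\mathcal L}\to1$ in $L^1$. The difference $n^{-1}\sum_i\mathcal L_i-\tilde{\mathcal L}$ is non-negative and its mean tends to zero, which finishes the proof. ∎

**Proof of Theorem 3.**

*Upper bounds.* By independence of the blocks, Theorem 1(1) and Assumption 3, every non-random $v$ satisfies
$$\Big\|\sum_{b>K_0}v^\top W^{(b)}_{\cdot l}\Big\|_2\le\Big\|\sum_bv^\top W^{(b)}_{\cdot l}\Big\|_2\le(\omega v^\top\Sigma v)^{1/2}+C|v|_1T^{-c}. \tag{B.8}$$
With (B.3) and (B.5), this gives $\hat\sigma\le\sigma+o_p(1)$. By (G1), in units of $\sigma\sqrt{\log d}$ we have $Q^*\le2+o_p(1)$ and $\hat u=o_p(1)$. On $\mathcal P_{\omega,\gamma}$ also $Q^*(\mathcal B)\le\sqrt{2\gamma}+o_p(1)$. Since $4\hat c\le8+o_p(1)$ in the same units, Theorem 2(4) applies on that class. The upper bounds in parts 2 and 3 follow.

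For part 1, use $X_i\pm(Q^*(\hat{\mathcal B})+2\hat u)$ on $\hat{\mathcal B}$ and $\{0\}$ elsewhere, divided by $\sqrt{T_1}$. For part 4, change step 5 of the algorithm by using the interval $\pm(|X|_{\hat{\mathcal B}^c}+2\hat u)/\sqrt{T_1}$ off $\hat{\mathcal B}$. It covers because $|\theta_i|\le|X_i|/2+|\theta_i-X_i/2|$.

*A family of processes.* Put $n_0=\lfloor d/2\rfloor$ and split $x^{(t)}=(a^{(t)},y^{(t)})$. The $a^{(t)}$ are i.i.d. $N(0,\kappa I_{n_0})$, and
$$y^{(t)}=G^\top a^{(t-p)}+\text{independent }N(0,\omega I)\text{ noise}.$$
Each column of $G$ has at most one non-zero entry, of size at most $1/2$. This VAR is nilpotent, hence stable. The matrix $\Sigma$ is block diagonal with blocks $\kappa I$ and $\omega I+\kappa G^\top G$. For $M$ as in the theorem, all these processes lie in $\mathcal P_\omega$.

Let $k=\lfloor\min(d^\gamma,d/4)\rfloor$. Let $P_0\in\mathcal P_{\omega,\gamma}$ have $G_{ll}=1/4$ for $l\le k$ and all other entries zero.

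For parts 1 and 3, we reveal all the $a^{(t)}$ and condition on them. The columns of $G$ then parametrize independent Gaussian regressions with $T+p$ observations. Since $\log d=o(T)$, we may assume that their common Gram matrix, divided by $T$, is entrywise within $o(1)$ of $\kappa I$. Under a prior with independent columns, the best probability of recovering $G$ exactly is the product of the best probabilities for the columns.

*Part 1.* Let $\gamma>0$. For $l\le k$, draw $G_{ll}$ independently and uniformly from $\{\frac14,\frac14+\delta\}$, where $\delta=2(1-\varepsilon)\sigma\sqrt{2\log k/T}$. All these processes lie in $\mathcal P_{\omega,\gamma}$ for large $T$. A band that covers and has $w<\delta/2$ identifies $G$. The probability of identifying $G$ is at most
$$\Phi\big((1-\varepsilon+o(1))\sqrt{2\log k}\big)^k+o(1)\to0,$$
where $\Phi$ is the standard normal distribution function. As $\log k=(\gamma+o(1))\log d$, no valid band attains a constant below $\sqrt{2\gamma}$.

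*Parts 2 and 4.* Apply Lemma B.1 at $P_0$. Let $i=(j,l)$ run over the entries of $G$ outside its first $k$ columns, and take $h_i=\iota_j/\sqrt{\kappa\omega}$, where $\iota_j$ selects $a_j^{(t-p)}$. There are at least $cd^2$ such entries, and $\varrho_{ii'}=0$ for $i\ne i'$. Each $P_i$ belongs to our family. It changes one zero coefficient into $\mu\sigma/\sqrt T=(2-2\varepsilon+o(1))w_T$.

By (B.7), a band valid on $\mathcal P_\omega$ contains both $S$ and some $S^{[i]}$ with $P_0$-probability at least $1-2\beta-o(1)$. On that event $w\ge(1-\varepsilon+o(1))w_T$. Together with part 1, this proves part 2.

If the band is sparsely centred and $w\le w_0w_T$ with $w_0<2-2\varepsilon$, the left side of (B.7) tends to zero. So does the average coverage under the $P_i$. This proves part 4.

*Part 3.* Fix $2<\nu<2+\sqrt2$ and put $\delta=\nu w_T$. Independently, let each column of $G$ be zero with probability $1/2$, and otherwise $\delta\iota_j$ with $j$ uniform on $\{1,\dots,n_0\}$. Again, a band that covers and has $w<\delta/2$ identifies $G$.

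For one column, the error probability is at least $\frac12\mathbf E\min(1,\bar{\mathcal L})$. Here the expectation is under a zero column, and
$$\bar{\mathcal L}=n_0^{-1}\sum_j\exp(\mu_jZ_j-\mu_j^2/2),\qquad \mu_j=(\nu+o(1))\sqrt{\log d}.$$
The $Z_j$ are jointly normal with mean zero, variance one and uniformly $o(1)$ correlations.

Since $2\nu-\nu^2/2>1$, we can choose $x\in(\sqrt2,2)$ with $\nu x-\nu^2/2>1$. For large $d$, we have $\bar{\mathcal L}\ge1$ whenever $\max_jZ_j\ge x\sqrt{\log d}$. By Bonferroni's inequality, this event has probability at least
$$d^{1-x^2/2+o(1)}-d^{2-x^2+o(1)}=d^{1-x^2/2+o(1)}.$$
There are at least $d/2$ columns and $x<2$, so the probability of recovering all of them tends to zero. No valid band attains a constant below $\nu/2$. Let $\nu\uparrow2+\sqrt2$. ∎

**Proof of Theorem 4.**

*Coverage.* We showed that $\hat{\mathcal B}=\mathcal B'$ on the good event whenever step 5 applies. We may therefore analyse Algorithm 2 with $\mathcal B'$ in place of $\hat{\mathcal B}$, and assume $\mathcal B'\neq\emptyset$. Condition on $L$.

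Put $v'_{jl}=\mathcal F_{\mathcal B'_l}(\Sigma)\iota_j$. Then $|v'_{jl}|_1\le s/\kappa$, and (B.1) gives $\max|\hat v'_{jl}-v'_{jl}|_1=O_p(T^{-1/3})$. Let $\theta''$ be the part of $\theta$ outside $\mathcal B'$. Its columns have $\ell_1$ norm at most $C\log^5T$. Hence, uniformly on $\mathcal B'$,
$$X'=\theta+\phi+\zeta+o_p(1),\qquad \phi_{jl}=v_{jl}'^\top\Sigma\theta''_{\cdot l},\qquad \zeta_{jl}=\sqrt{T/T_1}\sum_{b>K_0}v_{jl}'^\top W^{(b)}_{\cdot l}.$$
The bias $\phi$ is a function of $L$.

Let $\Gamma_1$ and $\Gamma_2$ be the Gaussian analogues of $\zeta$ and $\zeta-\xi$ on $\mathcal B'$. Put $H=\operatorname{Cov}\Gamma_1-\operatorname{Cov}\Gamma_2$. Step 4 above, applied to the linear maps that define $\zeta$ and $\zeta-\xi$, gives $|\hat H-H|_\infty=O_p(T^{-c})$.

Let $H^\circ$ be a positive semidefinite matrix nearest to $H$ in $|\cdot|_\infty$. Then
$$|H^\circ-H|_\infty=\hat\Delta+O_p(T^{-c}),\qquad |H^\circ-H^*|_\infty\le2\hat\Delta+O_p(T^{-c}).$$
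Draw $\zeta^\circ\sim N(0,H^\circ)$ independently. Since $|H^\circ|_\infty\le2|H|_\infty$, all variances involved are $O((1+\bar\sigma)^2)$.

Write $\ell=\log(2|\mathcal B'|)$, and take all maxima over $\mathcal B'$. We claim
$$\begin{aligned}
|X'-\theta|&=\mathbf E|\phi+\Gamma_1|+o_p(u),\\
\big|\mathbf E|\phi+\Gamma_1|-\mathbf E|\phi+\Gamma_2+\zeta^\circ|\big|&\le2(\hat\Delta\ell)^{1/2}+o_p(1),\\
\mathbf E|\phi+\Gamma_2+\zeta^\circ|&=\mathbf E^*|X'-X+\zeta^\circ|+o_p(u),\\
\big|\mathbf E^*|X'-X+\zeta^\circ|-\mathbf E^*|X'-X+\zeta^*|\big|&\le2(2\hat\Delta\ell)^{1/2}+o_p(1).
\end{aligned}$$
The first line is Theorem 1(2). The second and fourth are (G2). For the third, both expectations are within $o_p(u)$ of $|X'-X+\zeta^\circ|$. For the right side this is (G1), given the data. For the left side, apply Theorem 1(2) given $\zeta^\circ$, with shift $\phi+\zeta^\circ$. Then apply (G1) to the 1-Lipschitz function $y\mapsto\mathbf E|\phi+y+\Gamma_2|$.

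As $2+2\sqrt2<5$, the four lines give
$$|X'-\theta|_{\mathcal B'}\le r'+o_p(u),\qquad r'\le\mathbf E|\phi+\Gamma_1|+10(\hat\Delta\ell)^{1/2}+o_p(u). \tag{B.9}$$
The first inequality proves coverage. By construction, Algorithm 2 never increases $r$.

*Width.* On $\mathcal P_{\omega,1}$, with probability tending to one, step 5 applies, $\hat{\mathcal B}=\mathcal B'=\mathcal B$ and $\phi=0$. By (B.3),
$$\iota_j^\top\hat v_j=\Omega_{jj}+(\Omega\iota_j)^\top(\Sigma\hat v_j-\iota_j)\ge\Omega_{jj}-2\tau|\Omega|_{L_1}.$$
Therefore, uniformly in $j$,
$$(\hat v_j-\Omega\iota_j)^\top\Sigma(\hat v_j-\Omega\iota_j)=\hat v_j^\top\Sigma\hat v_j-2\iota_j^\top\hat v_j+\Omega_{jj}=o_p(1).$$
By (B.8), replacing $\hat v_j$ by $\Omega\iota_j$ changes each entry of $\xi$ by $o_p(1)$ in conditional $L^2$ norm. After this replacement all instruments have bounded $\ell_1$ norm. Restoring the remainders $R^{(b)}$ and the first $T_0$ observations then costs $o(1)$ in $L^2$, by Theorem 1(1) and (A.1).

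So the covariance of $(\xi,\zeta)$ is entrywise within $o_p(1)$ of that of $(\Gamma^{db},\Gamma^{ls})$. By (G2) and (B.5),
$$Q^*(J)=\mathbf E|\Gamma^{db}|_J+o_p(\sqrt{\log d})\ \text{ uniformly in }J,\qquad \mathbf E|\Gamma_1|_{\mathcal B}=Q^{ls}+o_p(\sqrt{\log d}).$$
Theorem 2(4) now gives the first bound. Under (3), $H$ is within $o_p(1)$ of a positive semidefinite matrix, so $\hat\Delta=o_p(1)$. The second bound follows from (B.9). ∎

**Proof of Theorem 5.** Here $\operatorname{Cov}(\Gamma^{db}_{jl},\Gamma^{db}_{j'l'})=\Omega_{jj'}(\Sigma_\epsilon)_{ll'}$. This covariance matrix is well conditioned, so $Q^{db}$ has exact order $\sqrt{\log d}$. The standard deviations $\sigma_{jl}$ stay in a compact subset of $(0,\infty)$.

Fix $0<\varepsilon<1$. Partition the entries into a bounded number of classes, in each of which the $\sigma_{jl}$ differ by a factor of at most $1+\varepsilon$. By (G1), some class $J$, with smallest standard deviation $\sigma_0$, satisfies
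$$Q^{db}\le(1+\varepsilon)\sigma_0\sqrt{2\log(2|J|)}+O(1). \tag{B.10}$$
In particular $|J|\ge d^c$.

Obtain $\tilde h_j$ from $\Omega\iota_j$ by deleting the entries smaller than $\varepsilon'$ in absolute value. It has at most $C/\varepsilon'$ non-zero entries, and $|\tilde h_j-\Omega\iota_j|_2^2\le C\varepsilon'$. For a small fixed $\varepsilon'$, its $j$th entry is $\Omega_{jj}$ and $\tilde h_j^\top\Sigma\tilde h_j\le(1+\varepsilon)^2\Omega_{jj}$. For $i=(j,l)\in J$, put
$$l_i=l,\qquad h_i=\tilde h_j\big/\big((\Sigma_\epsilon)_{ll}\,\tilde h_j^\top\Sigma\tilde h_j\big)^{1/2}.$$

The matrix with columns $\tilde h_j$ has spectral norm at most $|\Omega|_{L_1}$. Hence the matrix $(\varrho_{ii'})$ of Lemma B.1 has bounded spectral norm. Each of its rows has at most $C\log^4d$ entries exceeding $\log^{-2}d$ in absolute value. A greedy choice gives $n\ge|J|/(C\log^4d)$ indices that satisfy the lemma, and $\log n=(1+o(1))\log|J|$.

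Each column of $S^{[i]}$ has at most $s+C/\varepsilon'$ non-zero entries. So $P$ and all the $P_i$ lie in $\mathcal P$ for suitable constants. Moreover,
$$(S^{[i]}-S)_{jl}\ge\frac{\mu\,\sigma_{jl}}{(1+\varepsilon)\sqrt T}.$$
By (B.7), the band contains both $S$ and some $S^{[i]}$ with $P$-probability at least $1-2\beta-o(1)$. On that event, (B.10) gives
$$\sqrt T\,w\ge\frac{\mu\sigma_0}{2(1+\varepsilon)}\ge\frac{1-\varepsilon-o(1)}{(1+\varepsilon)^2}\cdot\frac{Q^{db}}2.$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎
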